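\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathsf E}
\newcommand{\G}{\mathsf G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Variable discounting and the exact minimax dynamic regret of online regression in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotics of the minimax dynamic regret for online regression with the quadratic loss in a reproducing kernel Hilbert space (RKHS). Inputs and labels are adversarial, and the comparators have norm at most $R$ and path length at most $P$, where $1\ll P\ll T$. The minimax regret is asymptotic to
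$\frac T2\inf_{\alpha>0}\{\alpha R^2+3(P\,\Gamma(\alpha)/(2T))^{2/3}\}$,
where $\Gamma(\alpha)$ is the supremum of $\tr(\sqrt{\alpha+\Sigma}-\sqrt\alpha)$ over the covariance operators $\Sigma$ of the kernel. This holds for every bounded kernel with unbounded $\Gamma$, and for linear regression in growing dimension. It gives the worst-case value $\sqrt{RPT}$ and a phase transition for Mat\'ern kernels. The value is attained by a hierarchy of Vovk-Azoury-Warmuth forecasters that learns a time-varying discount factor. For homogeneous kernels, and for the worst-case bound, we also give a forecaster that comes within a factor $1+\eps$ of it in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In online regression a forecaster sees an input $x_t$, issues a prediction $\hat y_t$, and then sees a label $y_t\in[-1,1]$. Let $\mathcal H$ be the RKHS of a kernel $k$ with $k(x,x)\le1$. The \emph{dynamic regret} \cite{Zinkevich} against a sequence $\mathbf f=(f_1,\dots,f_T)$ in $\mathcal H$, and the path length of this sequence, are
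\[
R_T(\mathbf f)=\frac12\sum_{t=1}^T(\hat y_t-y_t)^2-\frac12\sum_{t=1}^T(f_t(x_t)-y_t)^2,\qquad
P_T(\mathbf f)=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_{\mathcal H}.
\]
Denote by $V_T(k,R,P)$ the smallest worst-case expected regret that a possibly randomized forecaster can guarantee when $\max_t\|f_t\|_{\mathcal H}\le R$ and $P_T(\mathbf f)\le P$.

In finite dimension the order of this quantity is known up to logarithms. Gradient methods give $O(\sqrt{T(1+P)})$ with no dependence on the dimension \cite{Zinkevich,Ader}. The discounted Vovk-Azoury-Warmuth (VAW) forecaster of \cite{JC} gives a square-root bound in the unconstrained setting. Curvature of the loss improves the order to $T^{1/3}P^{2/3}$ \cite{BW21,ZZS}, and the optimal dimension factor $d^{1/3}$ was recently found in \cite{Li}.

For kernels, upper bounds were obtained in \cite{Raj,BHW}. Rokhlin \cite{Rokhlin} combined discounted VAW forecasters on random features into a hierarchy, proved the bound $O(T^{2/3}P^{1/3}+\sqrt T\ln T)$, and asked what the optimal regret is. Rokhlin and Karapetyants \cite{RK} gave kernel-dependent bounds, whose dynamic terms are of order at least $\sqrt{TP}$. They asked whether a generalization of kernel VAW can do better for Mat\'ern kernels.

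We answer both questions by computing the asymptotic value of the game. Let $\Sigma_\rho$ be the covariance operator of the features $k(\cdot,x)$ under an input distribution $\rho$. Put $\nu=P/T$ and
\begin{equation}\label{eq:psi}
\Gamma(\alpha)=\sup_\rho\tr\bigl(\sqrt{\alpha+\Sigma_\rho}-\sqrt\alpha\bigr),\qquad
\psi=\frac12\inf_{\alpha>0}\Bigl\{\alpha R^2+3\bigl(\nu\Gamma(\alpha)/2\bigr)^{2/3}\Bigr\}.
\end{equation}
Our main result is that, for fixed $R$,
\begin{equation}\label{eq:main}
V_T(k,R,P)=(1+o(1))\,T\psi
\end{equation}
whenever
\begin{equation}\label{eq:regime}
P\to\infty,\qquad \nu\to0,\qquad \psi/\nu^{2/3}\to\infty .
\end{equation}
The kernel may vary with $T$. The last condition says that the problem is harder than tracking one scalar. It holds for every fixed kernel with $\Gamma(0+)=\infty$, with no assumption on the domain or the eigenfunctions. Thus \eqref{eq:main} is a counterpart, for dynamic regret, of Pinsker's theorem on nonparametric estimation \cite{Pinsker}.

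In the worst case over kernels, which is the setting of \cite{Rokhlin}, the value is $\sqrt{RPT}$. For a periodic Mat\'ern kernel of Sobolev smoothness $s$ in dimension $d$ there is a phase transition at $s=d$: the regret is of order
\[
T^{\frac d{2s+d}}P^{\frac{2s}{2s+d}}\quad(s<d),\qquad
T^{1/3}\bigl(P\ln(T/P)\bigr)^{2/3}\quad(s=d),\qquad
T^{1/3}P^{2/3}\quad(s>d).
\]
In the first two cases we obtain the leading constant in closed form.

The difficulty is that a path-length ball, unlike the classes in Pinsker's theorem, is not an ellipsoid. The comparator can spend its budget in bursts, and the adversary can coordinate the inputs with these bursts. We show that asymptotically neither helps the adversary, provided that the forecaster learns a discount factor for each moment of time. As in \cite{Rokhlin}, the forecaster has three levels.
\begin{itemize}
\item \emph{Level 1 (discounted kernels).} Each expert is a VAW forecaster whose kernel is, up to a small correction, $\sigma_s\sigma_t\gamma_s\cdots\gamma_{t-1}k(x_s,x_t)$. The discount factors $\gamma_t$ act on the kernel, not on past losses.
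\item \emph{Level 2 (clocks).} The sequences $\gamma_t,\sigma_t$ are generated by a ``clock'', which records when the comparator moves. Exponential weights learn the clock at a cost of order $T^{1/3}P^{2/3}$, whatever the kernel.
\item \emph{Level 3 (tuning).} A last aggregation removes the need to know $R$, $P$ or the spectrum.
\end{itemize}
This hierarchy is not computationally efficient. We therefore give a second construction, which needs only a bounded number of clocks.

Several ingredients come from earlier work. Quadratic penalties on the drift appear in \cite{BK,MC,KMBA}, kernels over time in \cite{JROC}, and the kernel $\gamma^{|t-s|}k$ in \cite{BSC}. Haar expansions were applied to dynamic regret in \cite{BW19,ZCP}, and unbiased random comparators in \cite{Wang}. Our lower bound imitates a stationary Kalman filter and smoother. The second construction uses the energy inequality for gradient descent \cite{CLW}, the method of mixtures \cite{APS}, and defensive forecasting \cite{CKZV}.

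Section~\ref{sec:2} collects notation and standard facts. In Section~\ref{sec:3}, Lemmas~\ref{lem:det} and~\ref{lem:clock} give a determinant inequality valid for all clocks and inputs, and Lemma~\ref{lem:upper} turns it into a regret bound. Lemma~\ref{lem:lower} is the matching lower bound. These yield Theorem~\ref{th:main} and the explicit formulas of Corollary~\ref{cor}. Theorem~\ref{th:poly} concerns polynomial time. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}\label{sec:2}
Write $\phi(x)=k(\cdot,x)$ and $\phi_t=\phi(x_t)$, and omit the subscript of the norm in $\mathcal H$. The normalization loses no generality: if $k(x,x)\le a^2$ and $|y_t|\le Y$, the minimax regret is $Y^2V_T(k/a^2,aR/Y,aP/Y)$.

For a finitely supported probability measure $\rho$, let $\mu_j$ be the positive eigenvalues of $\Sigma_\rho=\int\phi(x)\otimes\phi(x)\,\rho(dx)$, and put
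\[
\Gamma_\rho(\alpha)=\sum_j\bigl(\sqrt{\alpha+\mu_j}-\sqrt\alpha\bigr)=\sum_j\int_0^{\mu_j}\frac{du}{2\sqrt{\alpha+u}} .
\]
The supremum in \eqref{eq:psi} is over such measures. The function $\Gamma_\rho(\alpha)$ is concave in $\rho$, being the trace of a concave function of $\Sigma_\rho$. By the integral formula it is non-increasing and log-convex in $\alpha$, and it is at most $1/(2\sqrt\alpha)$. Minimizing over $\beta$ shows that
\begin{equation}\label{eq:psi2}
2\psi=\inf_{\alpha,\beta>0}\Bigl\{\alpha R^2+\beta\nu^2+\Gamma(\alpha)/\sqrt\beta\Bigr\}.
\end{equation}
Hence $\psi\le\sqrt{R\nu}$, with equality if $\Gamma(\alpha)=1/(2\sqrt\alpha)$.

Throughout, $\eps\in(0,1/10)$ is fixed and $C$ denotes absolute constants. Constants in $O(\cdot)$ and $\asymp$ may depend on $R$ and $\eps$, but not on the kernel, except where the kernel is fixed. Take a nearly optimal pair in \eqref{eq:psi2}, add $\eps\psi/R^2$ to $\alpha$, and add $\eps\psi/\nu^2$ to $\beta$. The resulting \emph{tuned pair} satisfies
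\begin{equation}\label{eq:tuned}
\alpha R^2+\beta\nu^2+\Gamma(\alpha)/\sqrt\beta\le(2+3\eps)\psi,\qquad \alpha R^2\ge\eps\psi,\qquad\beta\nu^2\ge\eps\psi .
\end{equation}
Each term of the sum is at most $3\psi$, so
\begin{equation}\label{eq:tuned2}
\frac{\Gamma(\alpha)}{\sqrt\alpha}\le\frac{6R\psi}{\nu\sqrt\eps},\qquad
\sqrt\alpha\,\Gamma(\alpha)\le\frac{9\psi^2}{R\nu},\qquad
\sqrt\beta\,\Gamma(\alpha)\le\frac{9\psi^2}{\nu^2}.
\end{equation}

In upper bounds we may append rounds with $\phi_t=0$, $y_t=0$ and a constant comparator. This does not decrease the regret, and a point with zero feature does not change $\Gamma$.

Call $k$ \emph{homogeneous} if $k(x,x')=\sum_j\mu_j\varphi_j(x)\varphi_j(x')$, where the $\varphi_j$ are orthonormal with respect to some probability measure $\rho_*$, and the indices split into finite groups on each of which $\mu_j$ is constant and $\sum_j\varphi_j(x)^2$ does not depend on $x$. Continuous translation-invariant kernels on a torus and rotation-invariant kernels on a sphere are homogeneous.

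\begin{lemma}\label{lem:hom}
For a homogeneous kernel, $\Gamma(\alpha)=\sum_j(\sqrt{\alpha+\mu_j}-\sqrt\alpha)$.
\end{lemma}
\begin{proof}
Let $g(u)=\sqrt{\alpha+u}-\sqrt\alpha$. The functions $e_j=\sqrt{\mu_j}\varphi_j$ form an orthonormal basis of $\mathcal H$. For any $\rho$, the average of $\langle e_j,\Sigma_\rho e_j\rangle$ over a group is the common value of $\mu_j$ there. Two applications of Jensen's inequality give
$\Gamma_\rho(\alpha)\le\sum_jg(\langle e_j,\Sigma_\rho e_j\rangle)\le\sum_jg(\mu_j)$.
Conversely, let $\rho$ be the empirical measure of a growing sample from $\rho_*$. The compression of $\Sigma_\rho$ to the span of $e_1,\dots,e_m$ converges to $\operatorname{diag}(\mu_1,\dots,\mu_m)$, and compression does not increase eigenvalues. So $\Gamma(\alpha)\ge\sum_{j\le m}g(\mu_j)$ for all $m$.
\end{proof}

We use two known regret bounds.

\begin{theorem}[\cite{GKV}; \cite{CBL}, Section 3.3]\label{th:known}
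Let $|y_t|\le1$.
\begin{itemize}
\item[(a)] The VAW forecaster with any kernel, run on inputs $z_t$ with Gram matrix $\G$, satisfies
\[
\sum_t(\hat y_t-y_t)^2\le\sum_t(F(z_t)-y_t)^2+\|F\|^2+\ln\det(I+\G)
\]
for every $F$ in the RKHS of this kernel. The bound persists if predictions are clipped to $[-1,1]$.
\item[(b)] Given countably many experts with predictions in $[-1,1]$ and prior probabilities $\pi_i$, exponential weighting has regret at most $4\ln(1/\pi_i)$ against expert $i$ for the loss $\frac12(\hat y-y)^2$.
\end{itemize}
\end{theorem}

Recall also that positive semidefinite matrices satisfy
\begin{equation}\label{eq:subadd}
\ln\det(I+\G_1+\G_2)\le\ln\det(I+\G_1)+\ln\det(I+\G_2),\qquad \ln\det(I+\G_2)\le\tr\G_2 .
\end{equation}

\begin{lemma}\label{lem:var}
Let $Z=\sum_sZ_s$, where the $Z_s$ are independent symmetric random vectors with $\|Z_s\|\le c$. Then
$\Var\|Z\|^2\le(c^2+2\|\Cov Z\|)\,\E\|Z\|^2$, where $\|\Cov Z\|$ is the operator norm.
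\end{lemma}
\begin{proof}
By symmetry, the variables $\|Z_s\|^2$ and $\langle Z_s,Z_t\rangle$, $s<t$, are pairwise uncorrelated. The variance is therefore at most
$\sum_s\E\|Z_s\|^4+2\sum_{s\ne t}\tr(\Cov Z_s\Cov Z_t)\le c^2\E\|Z\|^2+2\tr\bigl((\Cov Z)^2\bigr)$.
\end{proof}

\section{Main result}\label{sec:3}
For $\sigma_t>0$ and $\gamma_t\in(0,1]$ define the \emph{discount kernel}
\[
\kappa(s,t)=\kappa(t,s)=\sigma_s\sigma_t\prod_{s\le i<t}\gamma_i,\qquad 1\le s\le t\le T.
\]
The next lemma is the core of the upper bound. It shows that only two totals matter, however the discounting and the inputs are arranged in time.

\begin{lemma}\label{lem:det}
Suppose that $1+\sum_{t<T}\ln(1/\gamma_t)\le\Lambda$ and $\sum_t\sigma_t^2\le\Lambda/(2\alpha)$. Then for all inputs the matrix $\G_{st}=\kappa(s,t)k(x_s,x_t)$ satisfies
$\ln\det(I+\G)\le\Lambda\,\Gamma(\alpha)/\sqrt\alpha$.
\end{lemma}
\begin{proof}
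Put $X=\sum_t\sigma_t^2$ and $\rho=X^{-1}\sum_t\sigma_t^2\delta_{x_t}$. Let $e_j$ be orthonormal eigenvectors of $\Sigma_\rho$ with eigenvalues $\mu_j>0$. Their span contains all $\phi_t$, so $\G=\sum_j\G_j$ with $(\G_j)_{st}=\kappa(s,t)e_j(x_s)e_j(x_t)$. By \eqref{eq:subadd} it suffices to prove
\begin{equation}\label{eq:scalar}
Y:=\ln\det(I+\G_j)\le\Lambda\bigl(\sqrt{1+\mu_j/\alpha}-1\bigr).
\end{equation}

Let $\zeta_t$ be a Gaussian Markov chain with unit variances and one-step correlations $\gamma_t$. Then $I+\G_j$ is the covariance matrix of the variables $\sigma_te_j(x_t)\zeta_t$ observed in standard white noise. Write the conditional variance of $\zeta_t$ as $1/(1+E_t)$ before observation $t$, and as $1/(1+E_t')$ after it. The Kalman recursion reads
\[
E_1=0,\qquad E_t'=E_t+\sigma_t^2e_j(x_t)^2,\qquad
\frac{E_{t+1}}{1+E_{t+1}}=\gamma_t^2\frac{E_t'}{1+E_t'}\quad(t<T).
\]
The determinant is the product of the innovation variances $(1+E_t')/(1+E_t)$. Set $E_{T+1}=0$ and
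\[
Y_t=\int_{E_{t+1}}^{E_t'}\frac{du}{1+u},\qquad Z_t=\int_{E_{t+1}}^{E_t'}\frac{u\,du}{1+u}.
\]
Then $\sum_tY_t=Y$ and $\sum_t(Y_t+Z_t)=\sum_t(E_t'-E_t)=X\mu_j$.

If $t<T$ and $E_t'>0$, the integral of $1/(u(1+u))$ over the same interval is $2\ln(1/\gamma_t)$. The Cauchy-Schwarz inequality gives $Y_t^2\le2Z_t\ln(1/\gamma_t)$, which is also true if $E_t'=0$. For the last round, $Z_T=e^{Y_T}-1-Y_T\ge Y_T^2/2$. Applying Cauchy-Schwarz to the sum over $t$, we get $Y^2\le2\Lambda(X\mu_j-Y)$. Thus $(Y+\Lambda)^2\le\Lambda^2+2\Lambda X\mu_j$, and \eqref{eq:scalar} follows.
\end{proof}

Let $T=Kn$, and split the rounds into $K$ consecutive \emph{cells} of length $n$. A \emph{clock} is a vector $w=(w_1,\dots,w_{K-1})$ of positive numbers. It defines the quadratic form
\[
Q_w(\zeta)=\alpha n\sum_{i=1}^K\|\zeta_i\|^2+\sum_{i=1}^{K-1}\frac{\|\zeta_{i+1}-\zeta_i\|^2}{w_i}.
\]
Invert the matrix of this form on $\mathbb R^K$, and let $\kappa_w(s,t)$ be the entry indexed by the cells of $s$ and $t$. A function of $(t,x)$ that equals $\bar f_i\in\mathcal H$ on cell $i$ has squared norm $Q_w(\bar f)$ in the RKHS of the product kernel $\kappa_wk$.

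\begin{lemma}\label{lem:clock}
The kernel $\kappa_w$ is a discount kernel. For all inputs, the Gram matrix of $\kappa_wk$ satisfies
\[
\ln\det(I+\G)\le\bigl(\sqrt{TW}+2/\sqrt\alpha\bigr)\Gamma(\alpha),\qquad W=\sum_iw_i .
\]
\end{lemma}
\begin{proof}
The Gaussian vector $\zeta\in\mathbb R^K$ with precision form $Q_w$ is a Markov chain. Integrating out the other coordinates, we find that $(\zeta_i,\zeta_{i+1})$ has precision form $l_i\zeta_i^2+(\zeta_{i+1}-\zeta_i)^2/w_i+r_i\zeta_{i+1}^2$, where
\[
l_1=\alpha n,\qquad l_{i+1}=\alpha n+\frac{l_i}{1+w_il_i},
\]
and the $r_i$ obey the mirror recursion from the right. The correlation of this pair is
$\gamma_i=((1+w_il_i)(1+w_ir_i))^{-1/2}$.
So $\kappa_w$ is a discount kernel, with factors $\gamma_i$ between cells and $1$ inside cells.

Since $\ln(1+u)\le u/\sqrt{1+u}$ for $u\ge0$,
\[
\Bigl(\sum_i\ln(1+w_il_i)\Bigr)^2\le W\sum_i\frac{w_il_i^2}{1+w_il_i}=W\sum_i(l_i-l_{i+1}+\alpha n)\le\alpha TW .
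\]
The same holds for the $r_i$. Therefore $L:=\sum_i\ln(1/\gamma_i)\le\sqrt{\alpha TW}$.

Next, put $u=w_il_i$ and $v=w_ir_i$. Inverting the $2\times2$ precision matrix and using $1+\sqrt{uv}\le1/\gamma_i$, we obtain
\[
1-\frac{\E(\zeta_{i+1}-\zeta_i)^2}{w_i}=\frac{uv}{(1+u)(1+v)-1}\le\frac{1-\gamma_i}{1+\gamma_i}\le\frac12\ln\frac1{\gamma_i}.
\]
As $\E Q_w(\zeta)=K$, this gives $\alpha\sum_t\kappa_w(t,t)\le1+L/2$. Apply Lemma~\ref{lem:det} with $\Lambda=\sqrt{\alpha TW}+2$.
\end{proof}

We now define the first two levels of the hierarchy. The parameters are $\alpha,\beta>0$, an integer $q\ge1$, and a cell length $n$ that is a power of two.

The admissible clocks have entries that are positive multiples of $n/(q\beta)$, and satisfy $W\le(1+1/q)T/\beta$. There are $\binom{(q+1)K}{K-1}\le(e(q+1))^K$ of them, and they get the uniform prior.

To account for motion inside cells, consider the zero-mean orthonormal Haar vectors $h\in\mathbb R^T$ supported within a cell. At depth $\ell\ge0$ there are $K2^\ell$ of them, with supports of length $n2^{-\ell}$. To each $h$ attach an integer $m_h\ge0$. Under the prior these integers are independent and geometric, with ratio $4^{-\ell(h)-1}$.

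Expert $(w,m)$ is the clipped VAW forecaster with the kernel
\[
\Bigl(\kappa_w(s,t)+\sum_hm_h\,h(s)h(t)\Bigr)k(x_s,x_t).
\]
Let $\mathcal A(\alpha,\beta,n,q)$ aggregate these experts by exponential weighting.

\begin{lemma}\label{lem:upper}
If $\max_t\|f_t\|\le R$ and $P_T(\mathbf f)\le P=\nu T$, then the regret of $\mathcal A(\alpha,\beta,n,q)$ is at most
\[
\frac T2\Bigl(\alpha R^2+\beta\nu^2+\Bigl(1+\frac1q\Bigr)\frac{\Gamma(\alpha)}{\sqrt\beta}\Bigr)+\frac{\Gamma(\alpha)}{\sqrt\alpha}+C\Bigl(\frac Tn\ln(2q)+P\sqrt n\Bigr).
\]
\end{lemma}
\begin{proof}
(1) \emph{Choosing the clock.} Let $\bar f_i$ be the average of $f_t$ over cell $i$. The sequence $\bar f$ is an average of $n$ subsequences of $\mathbf f$, so its path length is at most $P$. Let $w_i$ be the smallest multiple of $n/(q\beta)$ exceeding $\|\bar f_{i+1}-\bar f_i\|/(\beta\nu)$. This clock is admissible, and
\begin{equation}\label{eq:Q}
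Q_w(\bar f)\le\alpha TR^2+\beta\nu P=T(\alpha R^2+\beta\nu^2).
\end{equation}

(2) \emph{Rounding the motion inside cells.} On cell $i$ we have $f_t=\bar f_i+\sum_hh(t)F_h$, where $F_h=\sum_th(t)f_t$. For $h$ of depth $\ell$, the norm $\|F_h\|$ is at most $\sqrt{n2^{-\ell}}$ times the path length of $\mathbf f$ on the support of $h$. Supports of equal depth are disjoint, so
\begin{equation}\label{eq:haar}
\sum_h(\ell(h)+1)\|F_h\|\le CP\sqrt n .
\end{equation}
Round each $\|F_h\|$ independently to an adjacent integer $m_h$, so that $\E m_h=\|F_h\|$. Then $\Var m_h\le\|F_h\|$. Define $\tilde f_t$ by replacing each nonzero $F_h$ with $m_hF_h/\|F_h\|$. Since $\E\tilde f_t=f_t$,
\[
\E\sum_t(\tilde f_t(x_t)-y_t)^2\le\sum_t(f_t(x_t)-y_t)^2+\sum_h\|F_h\| .
\]

(3) \emph{Comparing with the expert $(w,m)$.} In the RKHS of this expert, $\tilde f$ has squared norm at most $Q_w(\bar f)+\sum_hm_h$. By \eqref{eq:subadd} and Lemma~\ref{lem:clock}, its log-determinant is at most
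\[
\bigl((1+1/q)T/\sqrt\beta+2/\sqrt\alpha\bigr)\Gamma(\alpha)+\sum_hm_h .
\]
The negative logarithm of its prior probability is at most
\[
K\ln(e(q+1))+2\sum_{\ell\ge0}K2^\ell4^{-\ell-1}+\ln4\sum_h(\ell(h)+1)m_h .
\]
Apply both parts of Theorem~\ref{th:known} for each outcome of the rounding. The forecaster does not depend on this outcome, so we may take expectations. The claim follows from \eqref{eq:Q} and \eqref{eq:haar}.
\end{proof}

For the lower bound the inputs will be i.i.d. The comparator will be a two-sided exponential smoothing of the label noise, with rates that depend on the eigendirection.

\begin{lemma}\label{lem:lower}
Under \eqref{eq:regime}, $\liminf V_T(k,R,P)/(T\psi)\ge1$.
\end{lemma}
\begin{proof}
Put $\delta=\nu/\psi$. By \eqref{eq:regime} we have $\psi\to0$ and $\delta^2=o(\psi)$.

(1) \emph{A nearly least favorable input distribution.} Define $\psi_\rho$ by \eqref{eq:psi} with $\Gamma_\rho$ in place of $\Gamma$. The expression in braces is concave in $\rho$, and convex and continuous in $\alpha\ge0$. Only $\alpha\le2\sqrt{R\nu}/R^2$ matters. By the minimax theorem, $\sup_\rho\psi_\rho=\psi$.

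Fix $\rho$ with $\psi_\rho\ge(1-\eps)\psi$, and write $\Sigma=\Sigma_\rho$. The corresponding infimum in \eqref{eq:psi2} is attained at some $\alpha,\beta>0$, because $\Gamma_\rho'(0+)=-\infty$. For $j\ge1$ put
\[
b_0=\sqrt{\frac\alpha\beta},\qquad b_j=\sqrt{\frac{\alpha+\mu_j}\beta},\qquad D_j=b_j-b_0,\qquad M_j=\frac{D_j}{\mu_j}=\frac1{\beta(b_0+b_j)} .
\]
The two stationarity conditions and the optimal value are
\begin{equation}\label{eq:stat}
\nu^2=\frac1{2\beta}\sum_jD_j,\qquad R^2=\frac1{2\beta}\sum_j\frac{D_j}{b_0b_j},\qquad
\psi_\rho=\sum_j\Bigl(D_j-\frac{D_j^2}{4b_j}\Bigr).
\end{equation}
In particular $\psi_\rho\le\sum_jD_j\le\frac43\psi_\rho$ and $\beta\nu^2\asymp\psi$.

Let $J=\{j:b_j\ge\eps\nu/R\}$. For $j\notin J$ we have $b_0b_j\le(\eps\nu/R)^2$, so \eqref{eq:stat} gives $\sum_{j\notin J}D_j\le\eps^2\sum_jD_j$. Hence
\begin{equation}\label{eq:J}
\sum_{j\in J}\Bigl(D_j-\frac{D_j^2}{4b_j}\Bigr)\ge(1-2\eps)\psi,\qquad \max_{j\in J}M_j\le\frac R{\eps\beta\nu}=O(\delta).
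\end{equation}

(2) \emph{Data and comparator on one block.} Let $B=\lceil R/(\eps\nu)\rceil$, so that $B\psi\asymp1/\delta$. For $t\le B$ draw $x_t\sim\rho$ and uniform signs $\xi_t$, all independent. Put $c_j=b_0+\eps b_j$. For $m\in\mathbb Z$ let $H_m$ be diagonal in the eigenbasis of $\Sigma$, with entries
\[
H_{m,j}=M_je^{-c_jm}\quad(m\ge0),\qquad H_{m,j}=M_je^{b_jm}\quad(m<0)
\]
for $j\in J$, and zero otherwise. Define
\[
f_t=\sum_{s=1}^B\xi_sH_{t-s}\phi_s,\qquad u_t=f_t(x_t),\qquad \pi_t=\sum_{s<t}\xi_s\langle\phi_t,H_{t-s}\phi_s\rangle .
\]
Let $p_t$ be $\pi_t$ clipped to $[-\eps,\eps]$, and let $y_t=p_t+\xi_t$. We will rescale the labels at the end.

The sign $\xi_t$ is independent of $p_t$ and $\hat y_t$, so every forecaster has expected loss at least $B/2$. The loss of the comparator is $B/2-g(u)$, where
\[
g(u)=\sum_t\xi_t(u_t-p_t)-\frac12\sum_t(u_t-p_t)^2 .
\]

(3) \emph{The constraints.} Summing geometric series gives
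\[
\sum_mH_{m,j}^2\le M_j^2\Bigl(1+\frac1{2c_j}+\frac1{2b_j}\Bigr),\qquad
\sum_m(H_{m+1,j}-H_{m,j})^2\le M_j^2\,\frac{c_j+b_j}2 .
\]
Since $\mu_jM_j^2=D_jM_j=D_j/(\beta(b_0+b_j))$, these bounds, \eqref{eq:stat} and \eqref{eq:J} imply
\begin{equation}\label{eq:moments}
\E\|f_t\|^2\le R^2+o(1),\qquad \E\|f_{t+1}-f_t\|^2\le(1+\eps)\nu^2,\qquad \Cov f_t\preceq O(1)\,H_0 .
\end{equation}
For the last bound we used $c_j\ge\eps b_j\ge\eps D_j$. Note also that $\|H_m\|=O(\delta)$ and $\tr(\Sigma H_0)=O(\psi)$. By Lemma~\ref{lem:var}, $\Var\|f_t\|^2=O(\delta)$.

Apply the same lemma to $Z=(f_{t+1}-f_t)_{t<B}$. Each of its $B$ independent summands has squared norm at most $\max_{j\in J}M_j^2(c_j+b_j)/2=O(\delta/\beta)$. Different eigendirections are uncorrelated, and $\sum_m|H_{m+1,j}-H_{m,j}|=2M_j$. So $\|\Cov Z\|\le\max_j4\mu_jM_j^2\le4/\beta$. Therefore
\[
\Var\|Z\|^2=O(B\nu^2/\beta)=O(\delta)\,(B\nu^2)^2 .
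\]

Call the block \emph{good} if $\|Z\|^2\le(1+2\eps)B\nu^2$ and $\|f_t\|\le(1+\eps)R$ at the $O(1)$ times $t\equiv1$ modulo $\lceil\eps^4B\rceil$. By Chebyshev's inequality it is bad with probability $O(\delta)$. On a good block the path length is at most $\sqrt B\|Z\|\le(1+\eps)B\nu$. In at most $\eps^4B$ steps the comparator moves by at most $\eps^2\sqrt B\|Z\|$, which is below $2\eps R$ for small $\nu$. Hence $\max_t\|f_t\|\le(1+3\eps)R$.

(4) \emph{The gain.} Given $x_t$, the variable $\pi_t$ is a sum of independent symmetric terms of size $O(\delta)$. By \eqref{eq:moments} its conditional variance is $O(\langle\phi_t,H_0\phi_t\rangle)$. The variable $\langle\phi_t,H_0\phi_t\rangle$ is bounded by $O(\delta)$ and has mean $O(\psi)$. With Lemma~\ref{lem:var} this gives
\begin{equation}\label{eq:fourth}
\E\langle\phi_t,H_0\phi_t\rangle^2=O(\delta\psi),\qquad \E\pi_t^4=O(\delta\psi),\qquad
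\E(\pi_t-p_t)^2\le\eps^{-2}\E\pi_t^4=o(\psi).
\end{equation}
By orthogonality of the signs,
\[
\E\,\xi_t(u_t-p_t)=\sum_{j\in J}D_j,\qquad
\E(u_t-\pi_t)^2\le\E\langle\phi_t,H_0\phi_t\rangle^2+\sum_{j\in J}\frac{D_j^2}{2b_j}.
\]
Combining this with \eqref{eq:J} and \eqref{eq:fourth}, we obtain $\E g(u)\ge(1-2\eps-o(1))B\psi$.

On a bad block replace the comparator by zero. The gain decreases by
\[
g(u)-g(0)\le\sum_t\Bigl(\langle\phi_t,H_0\phi_t\rangle+\frac{\pi_t^2}2\Bigr)+\sum_{s\ne t}\xi_s\xi_t\langle\phi_t,H_{t-s}\phi_s\rangle .
\]
The first sum has $L^2$ norm $O(B\sqrt{\delta\psi})$ by \eqref{eq:fourth}. The second has second moment at most $2\sum_t\tr(\Sigma\Cov f_t)=O(B\psi)$. By Cauchy-Schwarz, the expected decrease is
\[
O\bigl(\sqrt\delta\,(B\sqrt{\delta\psi}+\sqrt{B\psi})\bigr)=O(B\delta\sqrt\psi+1)=o(B\psi).
\]

(5) \emph{Joining the blocks.} Concatenate $\lfloor T/B\rfloor$ independent blocks. In the remaining rounds use zero labels and the zero comparator. Including the moves from and to zero, each block contributes at most $(1+\eps)B\nu+2(1+3\eps)R\le(1+4\eps)B\nu$ to the path length. Now divide all labels and comparators by $1+4\eps$. Then all constraints hold surely, and every forecaster has expected regret at least
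\[
(1+4\eps)^{-2}\lfloor T/B\rfloor\,(1-2\eps-o(1))B\psi .
\]
Some realization of the data is at least as hard as this average. Since $T/B\asymp P\to\infty$ and $\eps$ is arbitrary, the lemma follows.
\end{proof}

The third level aggregates the forecasters $\mathcal A(\alpha,\beta,n,q)$ over $q\ge1$, $n=2^l$, $\alpha=(1+1/q)^i$ and $\beta=(1+1/q)^j$, where $l\ge0$ and $i,j\in\mathbb Z$. The prior is proportional to $(q(1+l)(1+|i|)(1+|j|))^{-2}$. For each $n$ the horizon is rounded up to a multiple of $n$. The resulting deterministic forecaster $\mathcal A$ uses only $T$ and values of the kernel.

\begin{theorem}\label{th:main}
Fix $R>0$. Along any sequence of triples $(T,P,k)$ satisfying \eqref{eq:regime},
\[
V_T(k,R,P)=(1+o(1))\,\frac T2\inf_{\alpha>0}\Bigl\{\alpha R^2+3\Bigl(\frac{P\,\Gamma(\alpha)}{2T}\Bigr)^{2/3}\Bigr\},
\]
and the worst-case regret of $\mathcal A$ has the same asymptotics. For a fixed kernel with $\Gamma(0+)=\infty$ it suffices that $P\to\infty$ and $P/T\to0$.
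\end{theorem}
\begin{proof}
Take $q=\lceil1/\eps\rceil$, $n\asymp\nu^{-2/3}$, and a tuned pair rounded up to the grid. Since $n=o(T)$, rounding up the horizon at fixed $\nu$ changes it by a factor $1+o(1)$. By \eqref{eq:tuned2}, $\Gamma(\alpha)/\sqrt\alpha=O(T\psi/P)$. So Lemma~\ref{lem:upper} and \eqref{eq:tuned} bound the regret of $\mathcal A(\alpha,\beta,n,q)$ by
\begin{equation}\label{eq:upper}
(1+C\eps+o(1))\,T\psi+O(T\nu^{2/3}).
\end{equation}
So far only the first two conditions in \eqref{eq:regime} were used. The third makes the last term $o(T\psi)$.

Since $\alpha\asymp\psi$ and $\beta\asymp\psi/\nu^2$, the indices $l,|i|,|j|$ are $O(\ln T)$. The third level thus costs $O(\ln\ln T)$, while $T\psi\ge T^{1/3}$ eventually. Letting $\eps\to0$ gives the upper bound, and Lemma~\ref{lem:lower} gives the lower bound.

Finally, $2\psi\ge\min\{\alpha_0R^2,3(\nu\Gamma(\alpha_0)/2)^{2/3}\}$ for every $\alpha_0>0$. So for a fixed kernel with $\Gamma(0+)=\infty$, the condition $\nu\to0$ implies $\psi/\nu^{2/3}\to\infty$.
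\end{proof}

\begin{corollary}\label{cor}
Let $R$ be fixed, $P\to\infty$ and $P/T\to0$.
\begin{itemize}
\item[(a)] $\sup_kV_T(k,R,P)\sim\sqrt{RPT}$. The same holds for the supremum over kernels with random features bounded by one.
\item[(b)] Let $k$ be homogeneous, with $\#\{j:\mu_j>u\}\sim c\,u^{-p}$ as $u\to0$. If $1/2<p<1$, then
\[
V_T(k,R,P)\sim(p+1)\Bigl(\frac R{\sqrt{2p-1}}\Bigr)^{\frac{2p-1}{p+1}}\Bigl(\frac c4\,\mathrm B\bigl(1-p,\,p-\tfrac12\bigr)\,T^pP\Bigr)^{\frac1{p+1}},
\]
where $\mathrm B$ is the beta function. If $p=1/2$, then
\[
V_T(k,R,P)\sim\frac32\,T^{1/3}\Bigl(\frac c6\,P\ln\frac TP\Bigr)^{2/3}.
\]
\item[(c)] For the linear kernel on the unit sphere of $\mathbb R^d$, with $d\to\infty$ and $d^2P/T\to0$,
\[
V_T(k,R,P)\sim\frac32\Bigl(\frac{d\,TP^2}4\Bigr)^{1/3}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
(a) The upper bound follows from \eqref{eq:upper} and $\psi\le\sqrt{R\nu}$. For the lower bound take the Kronecker kernel on $\mathbb N$, whose random features are independent signs. Uniform measures on growing sets show that $\Gamma(\alpha)=1/(2\sqrt\alpha)$.

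(b) By Lemma~\ref{lem:hom}, $\Gamma(\alpha)=\frac12\int_0^\infty\#\{j:\mu_j>u\}(\alpha+u)^{-1/2}du$. As $\alpha\to0$, this is asymptotic to $\frac c2\mathrm B(1-p,p-\frac12)\alpha^{1/2-p}$ for $p>1/2$, and to $\frac c2\ln(1/\alpha)$ for $p=1/2$. Near-minimizers in \eqref{eq:psi} satisfy $\alpha=O(\psi)\to0$, so we may substitute these expressions. For $p>1/2$ the minimum is found by differentiation. For $p=1/2$, the choice $\alpha=\nu^{2/3}$ gives the stated value. Nothing is gained by another choice, since $\alpha=O(\psi)$ then forces $\ln(1/\alpha)\ge(2/3-o(1))\ln(1/\nu)$.

(c) Here $\Gamma(\alpha)=\sqrt d\,(\sqrt{1+\alpha d}-\sqrt{\alpha d})\le\sqrt d$. Near-minimizers satisfy $\alpha d=O((d^4\nu^2)^{1/3})\to0$. Hence $\psi\sim\frac32(d\nu^2/4)^{1/3}$, and \eqref{eq:regime} holds.
\end{proof}

\begin{remark}\label{rem:smooth}
Let $k\ne0$ be fixed with $\Gamma(0+)<\infty$. Then \eqref{eq:upper} gives $V_T=O(T^{1/3}P^{2/3})$, with no logarithm. The usual scalar construction shows that this order is optimal. Repeat one input with random signs as labels, and on each block of length about $\nu^{-2/3}$ let the comparator follow the majority sign, with amplitude a small multiple of $\nu^{1/3}$. It gains a constant per block. A periodic Mat\'ern kernel of Sobolev smoothness $s$ has $p=d/(2s)$, so this remark and Corollary~\ref{cor}(b) give the three regimes stated in the introduction.
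\end{remark}

We turn to computation. Short cells are needed only because of eigendirections with $\mu_j\gg\alpha$. We will track these directions by preconditioned gradient descent, which needs no clock. The next lemma combines such a method with a kernel forecaster so that their costs add exactly.

\begin{lemma}\label{lem:matrix}
Let $M$ be a positive invertible operator with $\langle\phi_t,M\phi_t\rangle\le m\le1$ for $t\le B$, and let $\G$ be a positive semidefinite $B\times B$ matrix. There is a lower triangular matrix $A$ with the following properties.
\begin{itemize}
\item[(a)] Its first $t$ rows are computed in polynomial time from the leading $t\times t$ blocks of $\G$ and of $(\langle\phi_s,M\phi_{s'}\rangle)$.
\item[(b)] $\|A\|\le2$. If $v_t=f(x_t)\mathbf 1_{\{t\ge s\}}$ for some $f\in\mathcal H$ and $s$, then $\|Av\|^2\le\langle f,M^{-1}f\rangle/(2-m)$.
\item[(c)] The numbers $d_t=1-2A_{tt}+(A(I+\G)A^\top)_{tt}$ are nonnegative, and
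\[
\sum_td_t\le\ln\det(I+\G)+\frac{Bm}{2-m}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $L$ be the strictly lower triangular part of $(\langle\phi_s,M\phi_t\rangle)$, and let $S=(I+L)^{-1}$. This matrix maps labels to the residuals of gradient descent with preconditioner $M$. For $b\in\mathbb R^B$ and $z=\sum_tb_t\phi_t$,
\begin{equation}\label{eq:energy}
b^\top S^{-1}b\ge(1-m/2)\|b\|^2+\tfrac12\langle z,Mz\rangle .
\end{equation}
Taking $b=Sv$ shows that $\|S\|\le2$. For $v$ as in (b), the vector $b=Sv$ vanishes before time $s$. The left side of \eqref{eq:energy} is then $\langle f,z\rangle\le\frac12\langle f,M^{-1}f\rangle+\frac12\langle z,Mz\rangle$. So (b) holds for $S$. If $b$ is a row of $S$, the left side of \eqref{eq:energy} equals $1$. Hence $N=SS^\top$ satisfies $\tr(N-I)\le Bm/(2-m)$.

Put $\G'=S\G S^\top$. Let $\tilde A$ be the inverse of the lower Cholesky factor of $I+\G'$, and set $A=\tilde AS$. Property (a) follows from triangularity. Property (b) follows from $\tilde A^\top\tilde A=(I+\G')^{-1}\preceq I$.

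Clearly $d_t\ge(1-A_{tt})^2$. Moreover, $A(I+\G)A^\top=I+\tilde A(N-I)\tilde A^\top$ and $1-A_{tt}\le-\ln\tilde A_{tt}$. Therefore
\[
\sum_td_t\le\ln\det(I+\G')+\tr\bigl((I+\G')^{-1}(N-I)\bigr).
\]
The function $X\mapsto\ln\det(X+\G')-\ln\det X$ is convex on positive definite matrices. Indeed, its second derivative in a symmetric direction $D$ is $\tr((X^{-1}D)^2)-\tr(((X+\G')^{-1}D)^2)\ge0$. Its value at $N$ is $\ln\det(I+\G)$. Comparing with the tangent at $I$ gives
\[
\ln\det(I+\G')+\tr\bigl((I+\G')^{-1}(N-I)\bigr)\le\ln\det(I+\G)+\tr(N-I),
\]
which proves (c).
\end{proof}

\begin{theorem}\label{th:poly}
Fix $R$ and $\eps$. Let $k$ be homogeneous, $P\to\infty$, $\nu\to0$ and $\nu^2\ln(1/\nu)=o(\psi^3)$. There is a deterministic forecaster, given $R$, $P$, $\psi$ and a tuned pair, whose worst-case regret is at most $(1+C\eps+o(1))T\psi$. In each round it makes a number of arithmetic operations, and of evaluations of $k$ and its eigenpairs, that is polynomial in $T/P$. The degree of the polynomial is an absolute constant.

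For an arbitrary kernel the same holds with $\sqrt{R\nu}$ in place of $\psi$, and only values of $k$ are used.
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma(\alpha)$. Use cells of length $n=\lfloor\eps^3R/\nu\rfloor$, and restart the forecaster every $B=n\lceil\eps^{-5}\rceil$ rounds. We analyze one block of $B$ rounds, on which the comparator has path length $P'$.

(1) \emph{Splitting the spectrum.} Let $\Sigma$ be the covariance operator under $\rho_*$, and let $\Pi$ project onto its eigenvectors with $\mu_j>\alpha/\eps^2$. Put $\tau=\tr(\Sigma^{1/2}\Pi)$. Let $k'$ be the kernel with features $(I-\Pi)\phi(x)$, and let $\Gamma'$ be its value of $\Gamma(\alpha)$. Homogeneity and Lemma~\ref{lem:hom} give
\begin{equation}\label{eq:split}
\langle\phi_t,\Sigma^{-1/2}\Pi\phi_t\rangle\le\tau,\qquad \tau+\Gamma'\le\frac\Gamma{1-\eps},\qquad k'(x_t,x_t)\le\frac{2\sqrt\alpha\,\Gamma}\eps .
\end{equation}
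For an arbitrary kernel take $\Pi=0$, and use the upper bound $1/(2\sqrt\alpha)$ in place of both $\Gamma$ and $\Gamma'$. Then \eqref{eq:split} holds again, and the rest of the proof is unchanged. Put
\[
M=\frac{\Sigma^{-1/2}\Pi}{\sqrt\beta}+\eps\psi I,\quad m=\frac\tau{\sqrt\beta}+\eps\psi,\quad
\lambda_1^2=\frac{\sqrt\beta\,\tau}2,\quad \lambda_2^2=\frac{\sqrt\beta\,\Gamma'}2+\Bigl(\frac{\eps\psi}\nu\Bigr)^2 .
\]
By \eqref{eq:tuned} and \eqref{eq:tuned2}, $m=O(\psi)\to0$ and $\lambda_1\le C\psi/\nu$.

Consider the clocks on the block whose entries are positive multiples of $\eps n/\beta$ not exceeding $2R/\lambda_2+\eps n/\beta$. There are $O(1)$ cells and $O(1)$ possible entries, hence $O(1)$ clocks. We build a forecaster for each clock and aggregate them at cost $O(1)=o(B\psi)$.

(2) \emph{The forecaster for one clock.} Apply Lemma~\ref{lem:matrix} to $M$ and the Gram matrix $\G$ of $\kappa_wk'$. Put $g_t=y_t-\hat y_t$ and $\theta=A^\top g$. Define
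\[
U=\tfrac12\|g\|^2-\langle\theta,y\rangle+\tfrac12\theta^\top(I+\G)\theta,\qquad
z_s=\sum_{t\ge s}\theta_t\Pi\phi_t,\qquad z_s'=\sum_{\substack{t\ge s\\ t\text{ in the cell of }s}}\theta_t(I-\Pi)\phi_t .
\]
Each of the $2B$ vectors $z_s,z_s'$ has the form $z=\sum_tg_tv_t$, where $v_t\in\mathcal H$ is determined by $x_1,\dots,x_t$. Put $\Omega=\sum_tv_t\otimes v_t$. The indicator of an interval is a difference of two steps, so Lemma~\ref{lem:matrix}(b) gives $\|\Omega\|\le4/(\eps\psi)$ in all cases. Summing the bounds of that lemma over an orthonormal basis, and using \eqref{eq:split} and \eqref{eq:tuned2}, we also get
\begin{equation}\label{eq:traces}
\tr\Omega\le\frac{\sqrt\beta\,\tau}{2-m}\quad\text{for }z_s,\qquad
\tr\Omega\le\frac{8n\sqrt\alpha\,\Gamma}\eps\le C\Bigl(\frac{\eps\psi}\nu\Bigr)^2\quad\text{for }z_s' .
\end{equation}
Let $\eta=\eps^2\psi/4$, so that $\eta\|\Omega\|\le\eps$. Define
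\begin{equation}\label{eq:mix}
\mathcal M(z)=\frac{\exp\bigl(\frac\eta2\langle z,(I+\eta\Omega)^{-1}z\rangle\bigr)}{\sqrt{\det(I+\eta\Omega)}}
\ge\exp\Bigl(\frac{\eta\|z\|^2}{2(1+\eps)}-\frac{\eta\tr\Omega}2\Bigr).
\end{equation}
This is the average of $\exp(\langle f,z\rangle-\frac12\langle f,\Omega f\r  angle)$ over $f\sim N(0,\eta I)$ in any finite-dimensional space containing the $v_t$.

Let $\Phi_t$ be the quantity
\[
U-\frac12\sum_sd_s+\frac1B\sum_{s=1}^B\bigl(\mathcal M(z_s)+\mathcal M(z_s')\bigr)
\]
computed with $g_s$, $v_s$ and $d_s$ replaced by zero for $s>t$. It depends only on the first $t$ rounds, and $\Phi_0=2$. In round $t$ the increment of $U$ is $\frac12d_tg_t^2$ plus $g_t$ times a factor that does not involve $y_t$. Thus $\Phi_t=\Phi_t(\hat y_t,y_t)$ is continuous, and convex in $y_t$.

Suppose that $y_t$ is a random sign with mean $\hat y_t$. Then $\E g_t=0$, $\E g_t^2\le1$, and $\E e^{ug_t}\le e^{u^2/2}$ by Hoeffding's lemma. Hence $\E\Phi_t\le\Phi_{t-1}$.

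Put $D(p)=\Phi_t(p,1)-\Phi_t(p,-1)$. Predict $1$ if $D(1)\ge0$. Otherwise predict $-1$ if $D(-1)\le0$. In the remaining case $D$ changes sign, and we predict a point $p\in[-1,1]$ with $|D(p)|\le1/B$. In every case the expectation bound gives $\Phi_t\le\Phi_{t-1}+1/B$ for $y_t=\pm1$, and convexity extends this to $|y_t|\le1$. So $\Phi_B\le3$. If $\mathcal M^*$ is the maximum of $1$ and the final values \eqref{eq:mix}, then
\begin{equation}\label{eq:U}
U\le4+\frac12\ln\det(I+\G)+\frac{Bm}{2(2-m)}-\frac{\mathcal M^*}B .
\end{equation}

(3) \emph{The regret on a block.} Let $P_1$ and $P_2$ be the path lengths of $\Pi f_t$ and $(I-\Pi)f_t$. Let $\bar f_i$ be the value of $(I-\Pi)f_t$ at the start of cell $i$. Put $u_t=f_t(x_t)$, and $\bar u_t=\bar f_i(x_t)$ on cell $i$. We have
\[
\tfrac12\|y-u\|^2\ge\langle\theta,y-u\rangle-\tfrac12\|\theta\|^2,\qquad
\langle\theta,\bar u\rangle\le\tfrac12Q_w(\bar f)+\tfrac12\theta^\top\G\theta .
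\]
Summation by parts gives $\langle\theta,u-\bar u\rangle\le(P_1+R)\max_s\|z_s\|+P_2\max_s\|z_s'\|$. So the regret on the block is at most
\begin{equation}\label{eq:dual}
U+\tfrac12Q_w(\bar f)+(P_1+R)\max_s\|z_s\|+P_2\max_s\|z_s'\| .
\end{equation}

Choose $w_i$ as the smallest multiple of $\eps n/\beta$ exceeding $\|\bar f_{i+1}-\bar f_i\|/\lambda_2$. Then $Q_w(\bar f)\le\alpha BR^2+\lambda_2P_2$ and $W\le P_2/\lambda_2+\eps B/\beta$. Lemma~\ref{lem:clock} and the inequality $2\sqrt{BW}\le B/\sqrt\beta+\sqrt\beta\,W$ give
\[
\frac12Q_w(\bar f)+\frac12\ln\det(I+\G)\le\frac{\alpha BR^2}2+\frac{(1+\eps)B\Gamma'}{4\sqrt\beta}+\lambda_2P_2+\frac{\Gamma'}{\sqrt\alpha}.
\]
The last term is at most $C\eps B\psi$ by \eqref{eq:tuned2}, and so is $R\lambda_1$. By \eqref{eq:traces} and \eqref{eq:mix}, for small $m$,
\[
\|z_s\|\le(1+\eps)\lambda_1+2\sqrt{\eta^{-1}\ln\mathcal M^*},\qquad
\|z_s'\|\le C\eps\psi/\nu+2\sqrt{\eta^{-1}\ln\mathcal M^*}.
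\]

The terms of \eqref{eq:U} and \eqref{eq:dual} that involve $\mathcal M^*$ total at most
$4(P'+R)\sqrt{\eta^{-1}\ln\mathcal M^*}-\mathcal M^*/B$.
Here $P'\le2RB$ and $1/\eta=O(B)$. If $\mathcal M^*\ge B^3$, this total is negative for large $B$. Otherwise it is at most $(P'+R)\,O(\sqrt{\psi^{-1}\ln B})=(P'+R)\,o(\psi/\nu)$, by the hypothesis on $\psi$.

Cauchy-Schwarz, applied to each increment, gives $\lambda_1P_1+\lambda_2P_2\le(\lambda_1^2+\lambda_2^2)^{1/2}P'$. Collecting terms and using \eqref{eq:split}, we find that the regret on the block is eventually at most
\[
B\Bigl(\frac{\alpha R^2}2+\frac\Gamma{4\sqrt\beta}\Bigr)+P'\Bigl(\frac{\sqrt\beta\,\Gamma}2\Bigr)^{1/2}+C\eps\psi\Bigl(B+\frac{P'}\nu\Bigr).
\]

(4) \emph{Summation and running time.} There are $\lceil T/B\rceil=(1+o(1))T/B$ blocks, and their path lengths sum to at most $\nu T$. Since
\[
\nu\Bigl(\frac{\sqrt\beta\,\Gamma}2\Bigr)^{1/2}\le\frac{\beta\nu^2}2+\frac\Gamma{4\sqrt\beta},
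\]
the regret bound follows from \eqref{eq:tuned}.

The rank of $\Pi$ is at most $\eps^2/\alpha=O(B)$. So $\Phi_t$ is evaluated by linear algebra on $O(B)$ Gram matrices of order $O(B)$. The Lipschitz constant of $D$ is at most exponential in a fixed power of $B$. Hence polynomially many bisection steps find the prediction. Finally, $B=O(T/P)$.
\end{proof}

\begin{remark}
Theorem~\ref{th:poly} covers parts (a) and (b) of Corollary~\ref{cor}, including the critical case $p=1/2$. It covers part (c) when $d/\ln(T/P)\to\infty$. The number of clocks is independent of $T$, but it grows rapidly as $\eps$ decreases.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that one spectral function determines the minimax dynamic regret in an RKHS, including its leading constant, whenever that function is unbounded. Independent inputs and a steadily moving comparator are asymptotically least favorable. Exponential discounting of the kernel, with a discount factor learned as a function of time, is asymptotically optimal.

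Several cases are not settled here. For a fixed kernel with $\Gamma(0+)<\infty$ we obtain the order $T^{1/3}P^{2/3}$ but not the constant, because learning the clock then costs as much as tracking itself. The lower bound also requires $P\to\infty$. For inhomogeneous kernels we do not know whether the kernel-dependent constant can be reached in polynomial time. Finally, our forecasters use a known bound on the labels and take no hints, unlike those of \cite{JC,Rokhlin}.

\end{document}
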